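# Approximating extreme points of unbounded infinite dimensional convex sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Cross, Romeijn, and Smith showed that the extreme points of the finite dimensional projections of a compact convex set in the nonnegative orthant of $\mathbb R^\infty$ converge to the closure of its set of extreme points. We remove both compactness and nonnegativity. Convergence holds for every nonempty closed convex subset of $\mathbb R^\infty$, provided that projections are replaced by their closures and, for sets containing lines, extreme points by points of minimal faces. It also holds for the $k$-skeleton, for every finite $k$.

We then determine exactly how many variables this theorem allows. For an infinite index set $I$, it holds for all nonempty closed convex subsets of $\mathbb R^I$ if and only if $\{0,1\}^I$ is not the union of $|I|$ null sets of the fair coin-tossing measure. The same condition is necessary and sufficient for every nonempty closed convex subset of the orthant $\mathbb R^I_+$ to have an extreme point. Both statements are therefore true for countably many variables, false for continuum many, and independent of the ZFC axioms for $\aleph_1$ variables. We apply the results to the vertices and edges of totally unimodular systems with finitely supported rows.

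**Key words.** Unbounded convex sets, extreme points, skeleta, projections, null sets, total unimodularity.

## 1 Introduction

The feasible region of an infinite horizon optimization problem is often a closed convex subset $S$ of the product space $\mathbb R^\infty$. Its extreme points are the natural candidates for minimizing a concave cost, but they are hard to describe directly. One would like to recover them from finite dimensional problems.

Cross, Romeijn, and Smith (1997, theorem 3.9) did this for compact $S$ in the nonnegative orthant. If $E$ is the set of extreme points of $S$, and $E_N$ is that of its projection onto the first $N$ coordinates, then

$$\lim_{N\to\infty}E_N=\overline E \tag{1}$$

in the sense of Kuratowski. Compactness requires a bound on every variable. For closed sets in the orthant whose projections are also closed, they observed that the limit exists and is contained in $\overline E$.

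Consider now an arbitrary nonempty closed convex set $S\subseteq\mathbb R^\infty$. Its projections need not be closed, and they may contain lines. We take their closures, and we use minimal faces when lines are present. With these conventions we show that (1) always holds, and that it extends to edges and to faces of any fixed finite dimension.

The question also makes sense in $\mathbb R^I$ for an uncountable set $I$, with the projections indexed by the finite subsets of $I$. We prove that the limit still exists and contains $\overline E$. Equality holds for all nonempty closed convex $S\subseteq\mathbb R^I$ if and only if $\{0,1\}^I$ cannot be covered by $|I|$ null sets. This condition also decides whether every nonempty closed convex subset of $\mathbb R^I_+$ has an extreme point.

The compact theory goes back to Jerison (1954). His theorem, together with Milman's converse of the Krein–Milman theorem, places the extreme points of a decreasing intersection of compact convex sets in the upper limit of their extreme points. Closed convex subsets of products of lines are the weakly complete convex sets of Choquet (1962, 1963). For countably many variables and sets without lines, the existence of extreme points follows from his theory of caps; see also Asimow (1969) and Becker (2006). It is classical that larger weakly complete cones can lack extreme rays, as does the positive cone of $L^\infty[0,1]$ in its weak* topology. Set theory appears in Choquet (1967), in connection with measurable cardinals.

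Later work in optimization has treated extreme points of infinite networks (Romeijn, Sharma, and Smith, 2006), basic feasible solutions (Ghate and Smith, 2009), and packing and covering polyhedra (Rademacher, Toriello, and Vielma, 2016). Smith and Ryan (2026) study extreme points and edges of compact feasible regions. In finite dimensions, Dörfler (2022) approximates extreme points of unbounded sets by convex combinations of vertices of outer polyhedra. To our knowledge, neither the general form of (1) nor the exact condition on the number of variables has been given before.

The 1997 report derives one inclusion in (1) from the density of exposed points. That route is not available in the product topology. The cube $[0,1]^\infty$ has no exposed points, since a continuous linear functional involves only finitely many coordinates. We use instead a bound on the distance from a feasible point to an extreme point. Its proof adapts the maximal measures of Bishop and de Leeuw (1959) and Choquet (1962).

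Section 2 contains the definitions and section 3 the distance bound. Section 4 proves convergence, and section 5 shows that the condition on null sets is necessary. Section 6 treats totally unimodular systems.

## 2 Mathematical framework

### 2.1 Extreme points and skeleta

Let $I$ be an infinite set and give $\mathbb R^I$ the product topology. A *functional* will mean a continuous linear functional, that is, a finite linear combination of coordinates. The coordinates form an algebraic basis of the space of functionals. Consequently:

(*) Every linear form on a subspace of the space of functionals is evaluation at some point of $\mathbb R^I$.

For a nonempty closed convex set $C$, a point $x\in C$, and a functional $g$, put

$$L(C)=\{d: C+\mathbb Rd=C\},\qquad D(x,C)=\{d:x+d\in C,\ x-d\in C\},$$

$$w_g(x,C)=\sup\{g(d):d\in D(x,C)\}\in[0,\infty].$$

The set $D(x,C)$ is closed, convex and symmetric, and it contains the lineality space $L(C)$. Its span is the space of directions of the smallest face of $C$ containing $x$.

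**Definition 2.1** *For $k=0,1,2,\ldots$, the* $k$-skeleton *of $C$ is*

$$E^k(C)=\{x\in C:\dim\big(\operatorname{span}D(x,C)/L(C)\big)\le k\}.$$

If $C$ contains no line, then $E^0(C)$ is its set of extreme points, and $E^k(C)$ is the union of its faces of dimension at most $k$. In general, $E^0(C)$ is the union of the faces that are translates of $L(C)$, which we call the minimal faces. Note that $E^k(C)+L(C)=E^k(C)$. We use the same notation in finite dimensional spaces.

For an infinite cardinal $\kappa$, we call $C$ *$\kappa$-defined* if

$$C=\{z:f_j(z)\ge\beta_j\text{ for all }j\in J\} \tag{2}$$

with functionals $f_j$ and $|J|\le\kappa$. Every closed convex set has the form (2) for some $J$. We write $L^\perp$ for the space of functionals vanishing on a subspace $L$.

**Lemma 2.2** *Let $C\ne\emptyset$ be given by (2).*

(i) *$L(C)=\bigcap_j\ker f_j$ and $L(C)^\perp=\operatorname{span}\{f_j:j\in J\}$.*

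(ii) *If $C'\subseteq C$ is nonempty, closed and convex, then $L(C')\subseteq L(C)$.*

(iii) *For every neighborhood $U$ of $0$ there are $g_1,\ldots,g_n\in L(C)^\perp$ such that $\sum_m|g_m(z)|<1$ implies $z\in U+L(C)$.*

**Proof:** A line through a point of $C$ lies in $C$ exactly when every $f_j$ vanishes on its direction. This gives (ii) and the first equality in (i). If $g$ is outside the span of the $f_j$, then (*) gives a point at which all $f_j$ vanish and $g$ does not. This gives the second equality.

For (iii), we may assume that $U=\{z:|z_i|<\varepsilon\text{ for }i\in G\}$ with $G$ finite. Let $L_G$ be the projection of $L(C)$ onto $\mathbb R^G$, and let $g_1,\ldots,g_n$ span the functionals on $\mathbb R^G$ that vanish on $L_G$. Then $\sum_m|g_m|$ is a norm on $\mathbb R^G/L_G$. It suffices to multiply the $g_m$ by a large constant. □

The next lemma reduces skeleta to minimal faces of sections, a device familiar from Dubins (1962). For a tuple $\ell=(\ell_1,\ldots,\ell_k)$ of functionals, $\ker\ell$ denotes their common kernel, which is the whole space if $k=0$.

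**Lemma 2.3** *Let $C$ be closed and convex, and let $x\in C$.*

(i) *For every $k$-tuple $\ell$, we have $E^0\big(C\cap(x+\ker\ell)\big)\subseteq E^k(C)$.*

(ii) *If $x\in E^k(C)$, there is a $k$-tuple $\ell$ from $L(C)^\perp$ with $D(x,C)\cap\ker\ell=L(C)$.*

**Proof:** Put $C'=C\cap(x+\ker\ell)$ and let $y\in E^0(C')$. Then

$$D(y,C)\cap\ker\ell=D(y,C')=L(C')\subseteq L(C).$$

Every vector in $\operatorname{span}D(y,C)$ is a multiple of a vector in $D(y,C)$. So a subspace of codimension at most $k$ in this span lies in $L(C)$, which proves (i).

For (ii), the functionals in $L(C)^\perp$ separate the points of $\operatorname{span}D(x,C)/L(C)$. This space has dimension at most $k$, so $k$ of them suffice. □

### 2.2 Projections

Throughout, $S\subseteq\mathbb R^I$ is nonempty, closed and convex. The letter $F$ ranges over the finite subsets of $I$, directed by inclusion. With $p_F:\mathbb R^I\to\mathbb R^F$ the coordinate projection, let

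$$S_F=\overline{p_F(S)},\qquad C_F=p_F^{-1}(S_F),\qquad E^k_F=E^k(S_F),\qquad E^k=E^k(S).$$

Since $S$ is closed, the cylinders $C_F$ decrease to $S$. A closed convex set in finite dimensions is a countable intersection of closed halfspaces. Hence each $C_F$ is $\aleph_0$-defined, and $S$ is $|I|$-defined. Also,

$$E^k(C_F)=p_F^{-1}(E^k_F).$$

### 2.3 Convergence of sets

Let $(Y_\alpha)$ be a net of subsets of $\mathbb R^I$.

(i) A point belongs to $\liminf_\alpha Y_\alpha$ if each of its neighborhoods meets $Y_\alpha$ for all sufficiently large $\alpha$.

(ii) A point belongs to $\limsup_\alpha Y_\alpha$ if each of its neighborhoods meets $Y_\alpha$ for arbitrarily large $\alpha$.

Both sets are closed, and the first is contained in the second. When they agree, their common value is the Kuratowski limit $\lim_\alpha Y_\alpha$. For sequences in $\mathbb R^\infty$ this is equivalent to the usual definition by convergent sequences of points.

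In taking limits, we embed $\mathbb R^F$ in $\mathbb R^I$ by adding zeros. A basic neighborhood restricts only finitely many coordinates. Therefore $(E^k_F)$ and $(E^k(C_F))$ have the same lower limit and the same upper limit.

### 2.4 Coverings by null sets

Let $\lambda$ be the fair coin-tossing measure on the product $\sigma$-algebra of $\{0,1\}^\kappa$. A *null set* is a subset of a set of measure zero. Equivalently, it can be covered by countably many clopen sets of arbitrarily small total measure.

**Definition 2.4** *An infinite cardinal $\kappa$ satisfies the* noncovering condition $\mathrm{NC}(\kappa)$ *if $\{0,1\}^\kappa$ is not the union of $\kappa$ null sets.*

In the notation of Fremlin (2008), this says that $\kappa<\operatorname{cov}\mathcal N_\kappa$. The following facts are standard.

- $\mathrm{NC}(\aleph_0)$ holds, by countable additivity.
- $\mathrm{NC}(\kappa)$ fails for $\kappa\ge2^{\aleph_0}$, because the fibers of a projection onto $\{0,1\}^{\mathbb N}$ are null.
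- Martin's axiom implies $\mathrm{NC}(\kappa)$ for all infinite $\kappa<2^{\aleph_0}$. Indeed, the compact $G_\delta$ sets of positive measure, ordered by inclusion, satisfy the countable chain condition, and those missing a given null set are dense. A filter meeting $\kappa$ such dense families has nonempty intersection by compactness.

The continuum hypothesis is consistent relative to ZFC, and so is Martin's axiom with $2^{\aleph_0}>\aleph_1$ (see Kunen, 1980). Thus $\mathrm{NC}(\aleph_1)$ is independent of ZFC, assuming as usual that ZFC is consistent.

## 3 Distance to an extreme point

We first transfer the noncovering condition to other measures. The argument is a transfinite form of the familiar conditional quantile construction (Rosenblatt, 1952).

**Lemma 3.1** *Assume $\mathrm{NC}(\kappa)$. Let $\mu$ be a Radon probability measure on $K=[0,\infty]^J$, where $|J|=\kappa$. If $B$ belongs to the product $\sigma$-algebra $\mathcal B$ of $K$ and $\mu(B)>0$, then $B$ cannot be covered by $\kappa$ closed $\mu$-null sets.*

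**Proof:** Identify $K$ with $[0,1]^\kappa$. By outer regularity and compactness, a closed null set can be covered by a finite union of basic open sets that has arbitrarily small measure. It therefore lies in a null member of $\mathcal B$. Let $\nu$ be the probability measure $\mu(\,\cdot\cap B)/\mu(B)$ on $\mathcal B$. Since $\nu(K\setminus B)=0$, it is enough to show that $\kappa$ members of $\mathcal B$ of $\nu$-measure zero cannot cover $K$.

For each ordinal $j<\kappa$, the coordinate $y_j$ has a regular conditional distribution under $\nu$ given $(y_i)_{i<j}$. Let $q_j((y_i)_{i<j},t)$, $t\in[0,1]$, be its quantile function, which is jointly measurable. On $[0,1]^\kappa$ with product Lebesgue measure, define recursively

$$\xi_j(u)=q_j\big((\xi_i(u))_{i<j},u_j\big).$$

By induction on $j\le\kappa$, the family $(\xi_i)_{i<j}$ is a measurable function of $(u_i)_{i<j}$ and has the law of $(y_i)_{i<j}$. At a successor step we use the independence of $u_j$ from the earlier coordinates. At a limit step we use the fact that finite dimensional marginals determine the law.

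Binary expansions give a measure preserving map from $\{0,1\}^{\kappa\times\mathbb N}$, which is a copy of $\{0,1\}^\kappa$, to $[0,1]^\kappa$. Composing it with $\xi$ gives a measurable map that carries $\lambda$ to $\nu$. A cover of $K$ by $\kappa$ sets of $\nu$-measure zero would pull back to a cover contradicting $\mathrm{NC}(\kappa)$. □

We now prove the distance bound for linear systems in standard form.

**Lemma 3.2** *Assume $\mathrm{NC}(\kappa)$ and let $|J|=\kappa$. Let $P\subseteq\mathbb R^J$ be the set of nonnegative solutions of a system of linear equations, each involving finitely many variables. For every $x\in P$ and all functionals $g_1,\ldots,g_n$, there is an extreme point $e$ of $P$ with*

$$\sum_{m=1}^n|g_m(e-x)|\le2\sum_{m=1}^nw_{g_m}(x,P).$$

**Proof:** Let $\widehat P$ be the closure of $P$ in the compact space $K=[0,\infty]^J$. Since $P$ is closed in $\mathbb R^J$, a point of $\widehat P$ whose coordinates are all finite belongs to $P$.

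*Step 1: choice of a measure.* Let $\mathcal M$ consist of the Radon probability measures $\mu$ on $\widehat P$ satisfying

$$\int y_j\,d\mu(y)\le x_j\qquad(j\in J). \tag{3}$$

It contains the point mass at $x$. It is weak* compact, because $y_j$ is the increasing limit of the bounded continuous functions $\min(y_j,r)$, $r=1,2,\ldots$.

Let $\psi(t)=1-\exp(-t)$, with $\psi(\infty)=1$, and put $\Psi_j(\mu)=\int\psi(y_j)\,d\mu$. The map $\Psi=(\Psi_j)_{j\in J}$ is continuous, so $\Psi(\mathcal M)$ is compact in $[0,1]^J$. By compactness, every chain in $\Psi(\mathcal M)$ for the coordinatewise order has a lower bound in $\Psi(\mathcal M)$. By Zorn's lemma we can fix $\mu\in\mathcal M$ for which $\Psi(\mu)$ is minimal.

*Step 2: the nonextreme points are covered by $\kappa$ closed null sets.* For $j\in J$ and $r=1,2,\ldots$, let $R_{j,r}$ be the closure in $\widehat P^3$ of

$$\{(y,u,v)\in P^3:\ u+v=2y,\ y_j\le r,\ u_j-v_j\ge1/r\}.$$

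Let $Z_{j,r}$ be its projection onto the first factor. These compact sets cover the nonextreme points of $P$. Addition is continuous on $[0,\infty]$, so $u+v=2y$ holds throughout $R_{j,r}$. There we also have $u_j,v_j\le2r$ and $u_j-v_j\ge1/r$. Hence, on $R_{j,r}$,

$$\tfrac12\big(\psi(u_i)+\psi(v_i)\big)\le\psi(y_i)\qquad(i\in J), \tag{4}$$

with strict inequality for $i=j$. This follows from strict concavity when $y_i$ is finite, and from $\psi\le1$ when $y_i=\infty$.

Suppose that $\mu(Z_{j,r})>0$. A positive Radon measure lifts through any continuous surjection of compact Hausdorff spaces, by the Hahn–Banach and Riesz theorems. So there is a positive Radon measure $\rho$ on $R_{j,r}$ whose first marginal $\rho_1$ is the restriction of $\mu$ to $Z_{j,r}$. With $\rho_2,\rho_3$ the other marginals, let

$$\mu'=\mu-\rho_1+\tfrac12(\rho_2+\rho_3).$$

This is a Radon probability measure on $\widehat P$ with the same coordinate integrals as $\mu$, so $\mu'\in\mathcal M$. By (4), $\Psi(\mu')\le\Psi(\mu)$ and $\Psi_j(\mu')<\Psi_j(\mu)$. This contradicts minimality. Thus every $Z_{j,r}$ is $\mu$-null.

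*Step 3: the mean distance from $x$.* For a Borel set $W\subseteq\widehat P$, define $d^W\in\mathbb R^J$ by

$$d^W_j=\int_W(y_j-x_j)\,d\mu(y).$$

Each equation defining $P$ holds at those points of $\widehat P$ where its finitely many variables are finite. By (3), it therefore holds almost everywhere, and $d^W$ satisfies the corresponding homogeneous equation. Moreover,

$$x_j+d^W_j=(1-\mu(W))x_j+\int_Wy_j\,d\mu\ge0,$$

$$x_j-d^W_j=\mu(W)x_j+\Big(x_j-\int_Wy_j\,d\mu\Big)\ge0.$$

Thus $d^W\in D(x,P)$.

A functional $g$ is defined almost everywhere on $\widehat P$. Taking for $W$ the sets on which $g(y)-g(x)$ is positive and negative, we obtain

$$\int|g(y)-g(x)|\,d\mu(y)\le2w_g(x,P). \tag{5}$$

*Step 4: choice of the extreme point.* Let $B$ be the set of $y\in K$ at which the coordinates occurring in $g_1,\ldots,g_n$ are finite and

$$\sum_m|g_m(y)-g_m(x)|\le2\sum_mw_{g_m}(x,P).$$

Then $B\in\mathcal B$. An integrable random variable is at most its mean with positive probability, so (5) gives $\mu(B)>0$.

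The space $K$ is regular and has a base of cardinality $\kappa$. Hence the open null set $K\setminus\widehat P$ is a union of at most $\kappa$ closed null sets. Add to these the closed null sets $\{y:y_j=\infty\}$ and $Z_{j,r}$. By lemma 3.1, some $e\in B$ avoids all of them. This point is an extreme point of $P$ and satisfies the required inequality. □

Passing to slack variables gives the general bound.

**Theorem 3.3** *Assume $\mathrm{NC}(\kappa)$, and let $C\subseteq\mathbb R^I$ be $\kappa$-defined. For every $x\in C$ and all functionals $g_1,\ldots,g_n$, there is an $e\in E^0(C)$ with*

$$\sum_{m=1}^n|g_m(e-x)|\le2\sum_{m=1}^nw_{g_m}(x,C). \tag{6}$$

*In particular, $E^0(C)\ne\emptyset$ if $C\ne\emptyset$.*

**Proof:** If some $g_m$ is not in $L(C)^\perp$, then the right side of (6) is infinite, and the assertion follows from the case of the zero functional. So assume that all $g_m\in L(C)^\perp$.

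Write $C$ as in (2), adding trivial inequalities so that $|J|=\kappa$. Put $\Lambda z=(f_j(z))_{j\in J}$ and $\Phi z=\Lambda z-\beta$. By (*), a vector $y$ lies in the range of $\Phi$ exactly when

$$\sum_jc_j(y_j+\beta_j)=0\quad\text{for every finite relation }\sum_jc_jf_j=0.$$

Thus $P=\Phi(C)=\Phi(\mathbb R^I)\cap\mathbb R^J_+$ has the form required in lemma 3.2, and $C=\Phi^{-1}(P)$. It follows that

$$D(\Phi z,P)=\Lambda D(z,C)\qquad(z\in C).$$

Since $\ker\Lambda=L(C)$, the point $\Phi z$ is extreme in $P$ exactly when $z\in E^0(C)$.

By lemma 2.2(i), $g_m=\tilde g_m\circ\Lambda$ for some functional $\tilde g_m$ on $\mathbb R^J$. Then $w_{\tilde g_m}(\Phi x,P)=w_{g_m}(x,C)$. Apply lemma 3.2 to $\Phi x$ and the $\tilde g_m$, and let $e$ be a preimage under $\Phi$ of the resulting extreme point. □

**Remark:** The constant 2 is best possible. Let $x$ be the center of the simplex $\{y\in\mathbb R^n_+:\sum_iy_i=1\}$, where $n\ge2$, and let the $g_m$ be the coordinates. Then $\sum_mw_{g_m}=1$, while every vertex is at $\ell^1$ distance $2-2/n$ from $x$.

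## 4 Convergence of projections

We first show that the right side of (6) behaves continuously under decreasing intersections. No boundedness is needed.

**Lemma 4.1** *Let $(C_\alpha)$ be a decreasing net of closed convex sets with intersection $C$, and let $x\in C$. Then $\lim_\alpha w_g(x,C_\alpha)=w_g(x,C)$ for every functional $g$.*

**Proof:** For each functional $h$, let $q(h)\in[0,\infty]$ be the limit of the decreasing net $w_h(x,C_\alpha)$. The set $V=\{h:q(h)<\infty\}$ is a subspace on which $q$ is a seminorm. Clearly $q(g)\ge w_g(x,C)$.

Take a finite $t$ with $0\le t\le q(g)$. There is a linear form $\phi$ on $V+\mathbb Rg$ with $\phi(g)=t$ and $|\phi|\le q$ on $V$. If $g\in V$, this is the Hahn–Banach theorem. Otherwise we let $\phi$ vanish on $V$.

By (*), $\phi$ is evaluation at some $d\in\mathbb R^I$. For all $h$ and $\alpha$ we then have $h(d)\le q(h)\le w_h(x,C_\alpha)$. By the separation theorem, $d\in D(x,C_\alpha)$ for all $\alpha$. Hence $d\in D(x,C)$, and $w_g(x,C)\ge t$. □

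The next lemma approximates the skeleton of $S$ from any decreasing family of $\aleph_0$-defined relaxations.

**Lemma 4.2** *Let $(C_\alpha)$ be a decreasing net of $\aleph_0$-defined sets with intersection $S$. Then, for every $k$,*

$$\overline{E^k}\subseteq\liminf_\alpha E^k(C_\alpha).$$

**Proof:** Let $x\in E^k$ and let $U$ be a neighborhood of $0$. Choose $g_1,\ldots,g_n\in L(S)^\perp$ by lemma 2.2(iii), and choose $\ell$ for $x$ and $S$ by lemma 2.3(ii). Put $H=x+\ker\ell$.

We have $D(x,S\cap H)=L(S)$, so $w_{g_m}(x,S\cap H)=0$ for each $m$. By lemma 4.1, $w_{g_m}(x,C_\alpha\cap H)\to0$. For all large $\alpha$, theorem 3.3 with $\kappa=\aleph_0$ and lemma 2.3(i) therefore give a point

$$e\in E^0(C_\alpha\cap H)\subseteq E^k(C_\alpha)\quad\text{with}\quad\sum_m|g_m(e-x)|<1.$$

Thus $e\in x+U+L(S)$. Since $L(S)\subseteq L(C_\alpha)$, the set $E^k(C_\alpha)$ meets $x+U$. So $x$ lies in the lower limit, which is closed. □

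In the opposite direction, a point of $S_F$ need not lift to $S$ at all. We replace the exact lifting used by Cross, Romeijn, and Smith with an approximate one.

**Lemma 4.3** *For every neighborhood $U$ of $0$ there is a finite set $F_0$ with the following property. Let $F\supseteq F_0$ and $S\subseteq C\subseteq C_F$, where $C$ is $\kappa$-defined for some $\kappa$ satisfying $\mathrm{NC}(\kappa)$. Then, for every $k$,*

$$E^k(C_F)\subseteq E^k(C)+U.$$

**Proof:** Choose $g_1,\ldots,g_n\in L(S)^\perp$ by lemma 2.2(iii). By lemma 2.2(i), they are linear combinations of finitely many functionals that are bounded below on $S$. Let $F_0$ contain all coordinates occurring in those functionals. For $F\supseteq F_0$, the same functionals are bounded below on $C_F$. Hence each $g_m$ belongs to $L(C_F)^\perp$.

Let $y\in E^k(C_F)$, and choose $\ell$ for $y$ and $C_F$ by lemma 2.3(ii). Members of $L(C_F)^\perp$ involve only coordinates in $F$, so we may also regard $\ell$ and the $g_m$ as defined on $\mathbb R^F$. Choose $x^r\in S$, $r=1,2,\ldots$, with $p_Fx^r\to p_Fy$, and put $H_r=x^r+\ker\ell$. We claim that

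$$\lim_{r\to\infty}w_{g_m}(x^r,C_F\cap H_r)=0\qquad(m=1,\ldots,n). \tag{7}$$

Suppose not. Then, for some $m$ and $\varepsilon>0$ and along a subsequence, there are $d^r\in\mathbb R^F$ with

$$p_Fx^r\pm d^r\in S_F,\qquad\ell(d^r)=0,\qquad g_m(d^r)\ge\varepsilon.$$

Subtracting a vector of $L(S_F)$ preserves these three properties, so we may take $d^r$ orthogonal to $L(S_F)$. By the third property, the Euclidean norms of the $d^r$ are at least some $\delta>0$. Shrinking each $d^r$ to norm $\delta$ preserves the first two properties. A cluster point $d$ of the shrunken vectors is nonzero and orthogonal to $L(S_F)$. It satisfies $p_Fy\pm d\in S_F$ and $\ell(d)=0$. The choice of $\ell$ forces $d\in L(S_F)$, a contradiction. This proves (7).

Since $C\subseteq C_F$, (7) also holds with $C$ in place of $C_F$. Theorem 3.3 and lemma 2.3(i) now give points

$$e^r\in E^0(C\cap H_r)\subseteq E^k(C)\quad\text{with}\quad\sum_m|g_m(e^r-x^r)|\to0.$$

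Also $g_m(x^r)\to g_m(y)$, so $\sum_m|g_m(y-e^r)|<1$ for large $r$. For such $r$ we have $y\in e^r+U+L(S)$. The result follows because $L(S)\subseteq L(C)$. □

The first convergence theorem needs no hypothesis on the index set.

**Theorem 4.4** *For every nonempty closed convex $S\subseteq\mathbb R^I$ and every $k$, the limit $\lim_FE^k_F$ exists and contains $\overline{E^k}$.*

**Proof:** Let $x\in\limsup_FE^k(C_F)$. Let $U$ be a symmetric neighborhood of $0$, and take $F_0$ from lemma 4.3. For some $F\supseteq F_0$, the set $E^k(C_F)$ meets $x+U$. For every $F'\supseteq F$, lemma 4.3 applies with $C=C_{F'}$ and $\kappa=\aleph_0$. It shows that $E^k(C_{F'})$ meets $x+U+U$. Hence $x\in\liminf_FE^k(C_F)$, and the limit exists. The inclusion follows from lemma 4.2. □

We now come to the main convergence result.

**Theorem 4.5** *Let $S\subseteq\mathbb R^I$ be nonempty and $\kappa$-defined, where $\mathrm{NC}(\kappa)$ holds. Then*

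$$\lim_FE^k_F=\overline{E^k}\qquad(k=0,1,2,\ldots).$$

*In particular, if $\mathrm{NC}(|I|)$ holds, this is true for every nonempty closed convex $S\subseteq\mathbb R^I$.*

**Proof:** Let $x$ belong to the limit, and choose $U$ and $F$ as in the preceding proof. Lemma 4.3 now applies with $C=S$, and shows that $E^k$ meets $x+U+U$. Thus $x\in\overline{E^k}$. Theorem 4.4 gives the other inclusion. □

The condition $\mathrm{NC}(\aleph_0)$ always holds, and the sets $\{1,\ldots,N\}$ are cofinal among the finite subsets of $\mathbb N$. We therefore have the following unconditional statement.

**Corollary 4.6** *Let $S$ be any nonempty closed convex subset of $\mathbb R^\infty$, and let $S_N$ be the closure of its projection onto $\mathbb R^N$. Then, for every $k$,*

$$\lim_{N\to\infty}E^k(S_N)=\overline{E^k(S)}.$$

*In particular, if $S$ lies in the nonnegative orthant, the sets of extreme points of the $S_N$ converge to the closure of the set of extreme points of $S$.*

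Theorem 3.9 of Cross, Romeijn, and Smith (1997) is the case in which $k=0$ and $S$ is compact and nonnegative.

Both of our conventions are needed. For

$$S=\{x\ge0:\ x_{2i-1}x_{2i+2}\ge1\text{ for all }i\ge1\},$$

every projection onto $\mathbb R^N$ has a factor $(0,\infty)$, corresponding to the last odd coordinate. So it has no extreme point unless its closure is taken. For

$$S=\{x:\ x_2\ge0,\ x_{2i+2}\ge|x_{2i-1}|\text{ for all }i\ge1\},$$

the origin is extreme, but every $S_N$ contains a line and has no extreme point.

A Kuratowski limit is closed, so it cannot distinguish $E^0$ from its closure. The error bound can. For $x\in S$ and finite sets $G\subseteq F$, let

$$\varepsilon_{G,F}(x)=2\sum_{i\in G}\sup\{d_i:\ d\in\mathbb R^F,\ p_Fx\pm d\in S_F\}.$$

Each summand is the value of a finite dimensional convex program.

**Corollary 4.7** *Let $I$ be any infinite set, suppose that $S$ contains no line, and let $x\in S$. For all finite $G\subseteq F$ there is an $e\in E^0_F$ with*

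$$\sum_{i\in G}|e_i-x_i|\le\varepsilon_{G,F}(x).$$

*Moreover, $x$ is an extreme point of $S$ if and only if $\lim_F\varepsilon_{G,F}(x)=0$ for every finite $G$.*

**Proof:** The inequality is theorem 3.3 for $C_F$, with $\kappa=\aleph_0$. By lemma 4.1, all the limits vanish exactly when $D(x,S)=\{0\}$. □

## 5 Necessity of the noncovering condition

We now turn a cover by null sets into a counterexample. The first step is a cone of measures whose constraints exclude all point masses.

**Lemma 5.1** *Suppose that $\mathrm{NC}(\kappa)$ fails. There are a closed convex cone $Q\subseteq\mathbb R^J_+$, with $|J|=\kappa$, and a coordinate functional $s$ such that*

(i) *$s(z)=1$ for some $z\in Q$;*

(ii) *if $z\in Q$ and $s(z)>0$, then $D(z,Q)\cap\ker s$ has infinite dimensional span.*

**Proof:** Write $\Omega=\{0,1\}^\kappa$ as a union of null sets $\Omega_i$, $i<\kappa$. Let $\mathcal A$ be the algebra of clopen subsets of $\Omega$, which has cardinality $\kappa$. Combine covers of $\Omega_i$ of total measure less than $2^{-r}$, for $r=1,2,\ldots$. This gives sets $A_{i,m}\in\mathcal A$ such that $\sum_m\lambda(A_{i,m})<\infty$ and each point of $\Omega_i$ lies in $A_{i,m}$ for infinitely many $m$.

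For $\nu\in\mathbb R^{\mathcal A}_+$, put $\tau_i(\nu)=\sum_m\nu(A_{i,m})$. Define

$$Q=\{(\nu,t)\in\mathbb R^{\mathcal A}_+\times\mathbb R^\kappa_+:\ \nu\text{ is finitely additive},\ \tau_i(\nu)\le t_i\text{ for all }i\},$$

and let $s(\nu,t)=\nu(\Omega)$. Each constraint $\tau_i(\nu)\le t_i$ can be imposed through its partial sums, so $Q$ is a closed convex cone. The point $(\lambda,\tau(\lambda))$ proves (i).

Let $z=(\nu,t)\in Q$. We claim that every $A\in\mathcal A$ with $\nu(A)>0$ splits into two clopen sets of positive mass. Otherwise, each clopen subset of $A$ has mass $0$ or $\nu(A)$. Those of mass $\nu(A)$ are closed under finite intersections, so by compactness they have a common point $\omega$. If a clopen set $B$ contains $\omega$, then $\nu(A\setminus B)=0$, and hence $\nu(B)\ge\nu(A)$. Choosing $i$ with $\omega\in\Omega_i$ gives $\tau_i(\nu)=\infty$, which contradicts $\tau_i(\nu)\le t_i$.

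Now suppose that $s(z)>0$, and let $r\ge1$. By the claim, $\Omega$ has a partition into clopen sets $B_0,\ldots,B_r$ of positive mass. Put $\nu_l=\nu(\,\cdot\cap B_l)$ and $u_l=(\nu_l,\tau(\nu_l))$. Then

$$z=u_0+\cdots+u_r+(0,t-\tau(\nu)),$$

and each summand lies in $Q$. The vectors

$$d_l=\frac{u_l}{\nu(B_l)}-\frac{u_0}{\nu(B_0)}\qquad(l=1,\ldots,r)$$

satisfy $s(d_l)=0$, and $z\pm\varepsilon d_l\in Q$ for $\varepsilon=\min_{0\le l\le r}\nu(B_l)$. Their coordinates at $B_1,\ldots,B_r$ form an identity matrix, so they are linearly independent. This proves (ii). □

The set $\{z\in Q:s(z)=1\}$ has no extreme points, although its closed projections do. We next arrange for such points to accumulate at the center of a cube.

**Lemma 5.2** *Suppose that $\mathrm{NC}(|I|)$ fails. There are a closed convex set $S\subseteq\mathbb R^I_+$ and a point $c\in S$ such that $c\in\lim_FE^0_F$, but $c\notin\overline{E^k}$ for every $k$.*

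**Proof:** Take $Q$ and $s$ from lemma 5.1, with $\kappa=|I|$. Let $S$ consist of all $(a,z^1,z^2,\ldots)$ with $a\in\mathbb R^{\mathbb N}$, $z^n\in Q$ for all $n$, and

$$|a_m-1|+\sum_{n=1}^\infty s(z^n)\le1\qquad(m=1,2,\ldots). \tag{8}$$

This set is closed, convex and nonnegative. It has $|I|$ coordinates, which we label by $I$. Let $c$ be the point with all $a_m=1$ and all $z^n=0$.

Consider a point of $S$ with $0<a_m<2$ for $m=1,\ldots,k+1$. If some $s(z^n)$ is positive, lemma 5.1(ii) gives infinitely many independent two-sided feasible directions within block $n$. If all $s(z^n)$ vanish, each of $a_1,\ldots,a_{k+1}$ can be moved in both directions. In either case the point is not in $E^k$. So a neighborhood of $c$ misses $E^k$.

Now fix a finite $G\subseteq I$, and choose a block $n$ with no coordinate in $G$. Let $F$ contain $G$ and the coordinate $s(z^n)$. Let $T$ be the set of points of $S_F$ at which $s(z^n)=1$ and all coordinates in $F$ from the blocks $z^{n'}$, $n'\ne n$, vanish.

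The set $T$ is nonempty by lemma 5.1(i). It is a closed face of $S_F$, because $s(z^n)\le1$ and all coordinates are nonnegative on $S_F$. Being finite dimensional and free of lines, $T$ has an extreme point (Rockafellar, 1970, corollary 18.5.3). This point belongs to $E^0_F$. By (8), all its coordinates $a_m$ in $F$ equal 1, so it agrees with $c$ on $G$. Since $G$ was arbitrary, $c\in\liminf_FE^0_F=\lim_FE^0_F$. □

We can now give the exact range of the convergence theorem.

**Theorem 5.3** *Let $I$ be an infinite set and fix an integer $k\ge0$. The following are equivalent.*

(i) *$\{0,1\}^I$ is not the union of $|I|$ null sets.*

(ii) *$\lim_FE^k_F=\overline{E^k}$ for every nonempty closed convex $S\subseteq\mathbb R^I$.*

(iii) *$\lim_FE^k_F=\overline{E^k}$ for every nonempty closed convex $S\subseteq\mathbb R^I_+$.*

(iv) *Every nonempty closed convex subset of $\mathbb R^I_+$ has an extreme point.*

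**Proof:** By theorem 4.5, (i) implies (ii), which contains (iii). By theorem 3.3, (i) also implies (iv).

Suppose that (i) fails. Since $E^0_F\subseteq E^k_F$, the set in lemma 5.2 violates (iii). After relabeling coordinates, the set $\{z\in Q:s(z)=1\}$ from lemma 5.1 violates (iv). □

The facts in section 2.4 now give the following.

**Corollary 5.4** *The statements in theorem 5.3 are true for countable $I$ and false for $|I|\ge2^{\aleph_0}$. Under Martin's axiom they hold exactly when $|I|<2^{\aleph_0}$. For $|I|=\aleph_1$ they are independent of ZFC, provided that ZFC is consistent.*

**Remark:** The dependence on set theory is caused by unboundedness. If $S$ is compact, the lifting idea of Cross, Romeijn, and Smith works for any $I$. Given $y\in E^k_F$, the Krein–Milman theorem supplies an extreme point $x$ of $S\cap p_F^{-1}(y)$. Then $p_F$ maps $\operatorname{span}D(x,S)$ injectively into $\operatorname{span}D(y,S_F)$, so $x\in E^k$. Together with theorem 4.4, this gives $\lim_FE^k_F=\overline{E^k}$.

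## 6 An application to totally unimodular systems

### 6.1 Truncated systems

Let $I$ be any infinite set, and suppose that

$$S=\{x\in\mathbb R^I:Ax=b,\ x\ge0\}\ne\emptyset,$$

where each row of $A$ has finitely many nonzero entries. Let $T_F\subseteq\mathbb R^F_+$ be the polyhedron defined by those equations whose variables all lie in $F$. It may be larger than $S_F$. Nevertheless, the cylinders $p_F^{-1}(T_F)$ decrease to $S$, and lemma 4.2 gives

$$E^k\subseteq\liminf_FE^k(T_F). \tag{9}$$

No noncovering condition is involved in (9).

### 6.2 Vertices and edges

The matrix $A$ is *totally unimodular* if all its finite minors lie in $\{0,1,-1\}$. Cross, Romeijn, and Smith (1997, theorem 4.3) proved integrality of extreme points for compact, lower block-triangular systems whose truncated solutions extend to full solutions. Romeijn, Sharma, and Smith (2006) proved it for capacitated networks of finite degree. With (9) we need only finitely supported rows, and we also obtain the edge directions.

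**Theorem 6.1** *Let $A$ be totally unimodular with finitely supported rows, and let $b$ be integral. Then every extreme point of $S$ is integral, and every one dimensional face of $S$ is parallel to a nonzero vector with entries in $\{0,1,-1\}$.*

**Proof:** The vertices of $T_F$ are integral (see Schrijver, 1986). By Cramer's rule, each edge of $T_F$ has a direction vector with entries in $\{0,1,-1\}$. Every edge starts at a vertex, and the endpoints of a bounded edge differ by an integer multiple of this direction vector. Hence every point of $E^1(T_F)$ has the form $v+\theta d$, where $v$ and $v+d$ are integral points of $T_F$, the entries of $d$ lie in $\{0,1,-1\}$, and $0\le\theta\le1$.

Let $x\in E^1$. By (9), $x$ is the limit of a net of such points $v^\gamma+\theta^\gamma d^\gamma$, whose index sets $F_\gamma$ eventually contain any given finite set. By compactness of $[0,1]\times\{0,1,-1\}^I$, we may pass to a subnet with $\theta^\gamma\to\theta$ and $d^\gamma\to d$. Then $v^\gamma$ converges to the integral vector $v=x-\theta d$. Every constraint is eventually satisfied by $v^\gamma$ and $v^\gamma+d^\gamma$, so $v$ and $v+d$ lie in $S$.

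If $x$ is not integral, then $d\ne0$ and $0<\theta<1$. In that case $x$ is not extreme, and $d$ spans the directions of its smallest face. This proves the first assertion. The second follows because every one dimensional face is contained in $E^1$ and has a nonintegral point. □

If $I$ is countable, theorem 3.3 also guarantees that $S$ has an extreme point, which is then integral. This covers, for example, any feasible infinite horizon inventory balance system with integer data, with or without capacities.
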